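# Bounded Hamiltonians Cut the Asymptotic Open-Loop Readout Speed-Up of a Monitored Register from n/2 to n/3 + O(1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instantaneous open-loop permutations speed up the readout of $n$ continuously monitored qubits by a factor of about $n/2$. We prove that under any fixed bound on the control Hamiltonian the open-loop speed-up is at most $n/3+3$, and we construct protocols approaching $n/3$ as the bound grows. For large $n$, recovering $n/2$ requires a control strength of nearly the inverse infidelity. In contrast, bounded control with one feedback decision comes arbitrarily close to $n/2$. For a $D$-level system with $D$ large, the open-loop speed-up falls from $D(D+1)/6$ to below $0.147D^2$. All results concern the mean log-infidelity at long times and fixed system size, with no ancillas and with an efficient measurement that stays on during the control.

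---

A continuous measurement reveals the initial eigenstate of a system gradually, and its speed is set by the levels with the most similar signals. Permuting the levels relieves this bottleneck. This was first done with feedback [1]. Combes, Wiseman and Scott [2] then showed that random open-loop permutations give a speed-up of order $D^2$ for a $D$-level system. Combes, Denney and Wiseman [3] treated a register of $n$ qubits. Tilloy [4] found the exact speed-up of their protocol, $n2^{n-1}/(2^n-1)$, and reached $n/2$ with a simple guess-and-check scheme.

These protocols all use instantaneous permutations. Ref. [2] ends by asking what becomes of its speed-ups when the control Hamiltonian is bounded. Finite control strength has been studied for preparing a qubit [5,6], and there are recent limits on purification with lossy detectors [7]. Those works concern the final state. Readout concerns the initial state, about which an imperfect control can destroy information permanently.

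Here we answer the question for readout. One might expect strong pulses to do almost as well as instantaneous ones, but they do not. A pulse of finite strength sometimes fails, because the measurement acts while it is applied. Moving a level therefore confuses it with another level, and so each level must be left alone until the record has separated it from some other level. In a large register this wait takes a third of the available time. Our upper bounds hold for all bounded time-dependent Hamiltonians, whether or not they implement permutations.

We begin by setting up the filter and the figure of merit. We then show that, for any Hamiltonian, the likelihood of a record is governed by one classical path. From this we derive two limits on open-loop control. We apply them first to the register, where we also give the matching protocol, and then to the $D$-level system.

***Quantum Filtering.***—Let commuting observables $X_a$ on $\mathbb C^D$ be monitored throughout $[0,T]$, each with unit efficiency and strength $\gamma$ as in Ref. [2]. We set $\gamma=1$ and write $L_a=\sqrt2X_a$ and $L^2=\sum_aL_a^2$. The joint eigenstate $|p\rangle$ has the signal vector $z_p=\langle p|L|p\rangle$, and we assume the $z_p$ are distinct. Put $\Gamma=2\min_{p\ne q}|z_p-z_q|^2$.

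An open-loop control is a measurable Hamiltonian $H(t)$, fixed in advance, with $\|H(t)\|\le\Omega$, where $\Omega\geq1$. Our upper bounds extend to randomized controls by averaging. Given the record $y$, the unnormalized state evolves by the propagator $K(t,s)$, where

$$dK=\big(-iH-\tfrac12L^2\big)K\,dt+(L\cdot dy)\,K. \tag{1}$$

Let $\mathrm E_0$ be the average when $y$ is a standard Wiener process. If the initial state is $|i\rangle$, the record has density $\ell_i=\|K(T,0)|i\rangle\|^2$ relative to this law, and we write $\mathrm E_i$ for the average. We call $i$ the *label*. For any unit vector $v$, Itô's rule gives

$$\ln\|Kv\|^2=\int\big(2\langle L\rangle\cdot dy-2|\langle L\rangle|^2dt\big), \tag{2}$$

with $\langle L\rangle$ taken in the normalized state $Kv$. The averaged evolution $\rho\mapsto\mathrm E_0[K\rho K^\dagger]$ is a unital channel, and it obeys

$$\frac{d}{dt}\mathrm{Tr}\rho^2=-\sum_a\|[L_a,\rho]\|_2^2\le-\frac\Gamma2\|\rho_{\rm off}\|_2^2. \tag{3}$$

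Here $\rho_{\rm off}$ is the off-diagonal part and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We write $\rho^i(t)$ for the averaged state started from $|i\rangle$.

The label is uniformly distributed, so the infidelity of the readout is $\Delta=1-\max_j\ell_j/\sum_j\ell_j$. For instantaneous permutations this is the infidelity used in Refs. [1–4]. Without control, $-\mathrm E\ln\Delta\sim\Gamma T$. The best open-loop speed-up is therefore

$$S(T,\Omega)=\sup_H\frac{-\mathrm E\ln\Delta}{\Gamma T}.$$

By the law of large numbers, instantaneous random permutations have speed-up $S_{\rm RP}$ equal to the mean of $2|z_p-z_q|^2/\Gamma$ over $p\neq q$.

We will bound $S$ through the evidence $e_i=\mathrm E_i\ln(\ell_i/\max_{j\ne i}\ell_j)$. We have $\Delta\ge\ell_i\max_{j\ne i}\ell_j/(\sum_j\ell_j)^2$, and $\mathrm E_i\ln(\sum_j\ell_j/\ell_i)\le\ln D$ by Jensen's inequality. Hence

$$-\mathrm E\ln\Delta\le\frac1D\sum_ie_i+2\ln D. \tag{4}$$

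Below, $C$ and $c$ denote positive constants that depend only on the $z_p$. Constants in $O_\tau(\cdot)$ may also depend on a block length $\tau$. None depends on $H$ or $\Omega$.

We use two standard facts about an interval of length at most $2\tau$. Both follow from Gronwall's inequality in the frame that removes $H$. First, the density of the record on the interval has second moment $O_\tau(1)$. Second, replacing $L$ by bounded Hermitian operators $L'(t)$ changes the propagator by

$$\mathrm E_0\|K-K'\|^2=O_\tau\Big(\int\sum_a\|L_a-L'_a\|^2dt\Big). \tag{5}$$

***Classical Paths.***—To limit the speed-up we must show that some wrong label stays likely. The danger is that a carefully chosen Hamiltonian suppresses its likelihood by destructive interference. Our first lemma shows that the measurement noise prevents precise cancellation.

**Lemma 1.** Let $K$ be the propagator over an interval of length at most 1. Let $g=\mathrm{Tr}[OK\varrho K^\dagger]$ with $O,\varrho\ge0$ and $\mathrm E_0g=1$. Then $\mathrm E_0g^2\le C$ and $\mathrm E_0\ln^4g\le C$.

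*Proof.* The functions $g^2$ and $[\ln(1/g)]_+^4$ are convex, so it suffices to take $g=|f|^2$ with $f=\langle u|K|v\rangle$. Start the interval at time 0. Let $M$ solve Eq. (1) with $dy=0$, and put $B_a=M^{-1}L_aM$. Then $\sum_a\|B_a\|^2\le b$ for a constant $b$.

Expand $f=\sum_kf_k$ in $k$-fold Itô integrals. For $R\ge1$, the sum $\sum_kR^k\mathrm E_0|f_k|^2$ equals $\langle u|MWM^\dagger|u\rangle$ at the final time, where

$$\dot W=\mathcal B(W)\equiv R\sum_aB_aWB_a^\dagger,\qquad W(0)=|v\rangle\langle v|.$$

We claim that

$$R\,\partial_RW\le D(4+3bR)\,W. \tag{6}$$

By continuity we may prove this for $W(0)>0$. The ordered eigenvalues $\mu_k(t)$ of $W$ are Lipschitz and nondecreasing. Let $\xi_k$ be the eigenvectors, and put $\Theta_k=\mu_k(W+\mu_k)^{-1}$ and $G_k=W\Theta_k$. Then

$$\dot G_k=\Theta_k\mathcal B(W)\Theta_k+\dot\mu_k(1-\Theta_k)^2\ge\Theta_k\mathcal B(W)\Theta_k .$$

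For a vector $x$ let $\alpha=\langle\xi_l|B_a^\dagger\Theta_k|x\rangle$ and $\alpha'=\langle\xi_l|B_a^\dagger(1-\Theta_k)|x\rangle$. The Cauchy–Schwarz inequality gives

$$\mu_l|\alpha|^2+3\mu_k|\alpha'|^2\ge\Big(\frac{\mu_k\mu_l}{\mu_k+\mu_l}+\frac{\delta_{kl}\mu_k}4\Big)|\alpha+\alpha'|^2 .$$

Sum over $a,l,k$ and use $\mu_k(1-\Theta_k)^2\le W/4$. With $G=\sum_kG_k$ we obtain

$$\dot G+\tfrac34bRD\,W\ge\mathcal B(G)+\tfrac14\mathcal B(W).$$

Thus $Y=4G+3bRDt\,W$ obeys $\dot Y\ge\mathcal B(Y)+\mathcal B(W)$. The matrix $R\partial_RW$ obeys the corresponding equality and starts at zero. Since $\mathcal B$ is a positive map, $R\partial_RW\le Y$. Now $G_k\le W$ gives Eq. (6).

Integrating Eq. (6) from $R=1$ to $R=100$ gives $\|f_k\|_{L^2}\le C\,10^{-k}$. Hypercontractivity states that $\|f_k\|_{L^4}\le3^{k/2}\|f_k\|_{L^2}$ [8], so $\mathrm E_0g^2\le C$. Let $\phi(x)=\Pr(|f|<e^{-x})$. By the Paley–Zygmund inequality there is a constant $r<1$ with $\phi(x)\le r^2$ for $x\ge1$.

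To improve this we use the Gaussian rotation of Maurey and Pisier, with a one-variable estimate in the spirit of Ref. [9]. For independent Wiener processes $y,y'$ put $F(\theta)=f(y\cos\theta+y'\sin\theta)$. Each $F(\theta)$ has the law of $f$, and $F(0)$ and $F(\pi/2)$ are independent. The term $f_k$ contributes a trigonometric polynomial of degree at most $k$, whose coefficients have $L^2$ norm at most $\|f_k\|_{L^2}$. So $F$ extends analytically to the strip $|\mathrm{Im}\,\theta|<1$, where $\mathrm E_0\sup|F|\le C$.

Cartan's estimate [10], applied along a chain of discs, says the following. If $|F|\le e^x$ in the strip and $|F|\ge e^{-x}$ somewhere in $[0,2\pi]$, then $|F|\ge e^{-\lambda x}$ on $[0,2\pi]$ outside a set of measure $Ce^{-c\lambda}$. Taking $\lambda=\sqrt x$ and averaging over $\theta$ gives

$$\phi(x^{3/2})\le\phi(x)^2+Ce^{-c\sqrt x}.$$

Let $x_0$ be a large constant and $x_{m+1}=x_m^{3/2}$. By induction $\phi(x_m)\le r^{2^m+1}$. The sum $\sum_mx_{m+1}^4r^{2^m}$ converges, which proves the lemma. ∎

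Lemma 1 lets us erase parts of the record cheaply. Let $g=\mathrm{Tr}[OK\varrho K^\dagger]\not\equiv0$ over an interval of any length. Let $\tilde g$ be its $\mathrm E_0$-average over the increments of $y$ on $k$ disjoint subintervals of length at most 1. Then

$$\big[\mathrm E_i\ln^2(g/\tilde g)\big]^{1/2}\le Ck. \tag{7}$$

To see this, average over one subinterval at a time. Given all the other increments, both the current function and the density $\ell_i$ are multiples of functions of the type in Lemma 1. Cauchy–Schwarz then bounds each step by $C$.

Now fix an integer $\tau\ge2D$ and let $N=\lfloor T/\tau\rfloor$. We cut $[0,T]$ into blocks at times $t_0=0$, $t_N=T$, and $t_k\in[k\tau,k\tau+1]$ for $0<k<N$. We choose these interior times to have two properties.

(a) Let $\mathcal E_k$ be the averaged evolution from $k\tau$ to $t_k$. For every vector $v$, level $p$ and integer $m\ge1$, the matrix $W=\mathcal E_k(|v\rangle\langle v|)$ obeys

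$$W_{pp}|p\rangle\langle p|\le Cm^C\big(W+e^{-m}\|v\|^2I\big).$$

(b) The sum $\sum_j\|\rho^j_{\rm off}(t_k)\|_2^2$ is at most three times its mean over $[k\tau,k\tau+1]$.

Property (b) fails on at most a third of the interval. For (a), let $\Lambda_m(t)$ be $e^{-m}I$ plus the Choi matrix of the averaged evolution from $k\tau$ to $t$. By unitality $\Lambda_m$ obeys the master equation, so

$$\frac d{dt}\ln\det\Lambda_m=\sum_a\|\Lambda_m^{-1/2}L_a\Lambda_m^{1/2}\|_2^2-D\,\mathrm{Tr}L^2 .$$

The total change of $\ln\det\Lambda_m$ is at most $Cm$. Sum over $m$ with weights $m^{-3}$ and apply Markov's inequality. Outside a third of the interval, $\|\Lambda_m^{-1/2}L_a\Lambda_m^{1/2}\|^2\le Cm^3$ for all $m$ and $a$. The projector $\Pi_p=|p\rangle\langle p|$ is a fixed polynomial in the $L_a$, so $\Pi_p\Lambda_m\Pi_p\le Cm^C\Lambda_m$. Contracting the reference system with $\bar v$ gives (a).

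Define

$$K_k=K(t_k,t_{k-1}),\qquad w_k(p,q)=|\langle p|K_k|q\rangle|^2,\qquad Q_k=\mathrm E_0w_k .$$

The matrix $Q_k$ is doubly stochastic. Wherever $Q_k(p,q)>0$, Eq. (7) gives

$$\big[\mathrm E_i\ln^2(w_k/Q_k)\big]^{1/2}\le C\tau. \tag{8}$$

The *weight* of a path $q_0,\dots,q_N$ is $\sum_k\ln w_k(q_k,q_{k-1})$. Let $A_j$ be the largest weight of a path with $q_0=j$.

**Lemma 2.** For all $i$ and $j$, $\mathrm E_i|A_j-\ln\ell_j|\le CN\ln\tau$.

*Proof.* Expanding the matrix product gives $\ln\ell_j\le A_j+CN$. For the other direction, erase the record on each $[k\tau,t_k]$ with $0<k<N$, and mark the resulting quantities with tildes. By Eq. (7), this changes $A_j$ and $\ln\ell_j$ by at most $CN$ in mean absolute value. Block $k$ now acts as $\Phi_k(\varrho)=\mathcal E_k(\hat K_k\varrho\hat K_k^\dagger)$. Here $\hat K_k$ is the propagator over its unerased part, and $\mathcal E_N$ is the identity.

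Fix the record and a path attaining $\tilde A_j$. Put $\omega_k=\tilde w_k(q_k,q_{k-1})$ and $r_k=\ln(\|\hat K_k\|^2/\omega_k)\ge0$. Starting from $b_0=|j\rangle$, we construct vectors with

$$\big\|b_{k-1}-|q_{k-1}\rangle\big\|\le\tfrac12e^{-r_k/2}.$$

The map $v\mapsto\langle q_k|\Phi_k(|v\rangle\langle v|)|q_k\rangle^{1/2}$ is a seminorm bounded by $\|\hat K_k\|\|v\|$. Hence $W=\Phi_k(|b_{k-1}\rangle\langle b_{k-1}|)$ has $W_{q_kq_k}\ge\omega_k/4$. For $k<N$, apply (a) with $m$ a large constant multiple of $2+r_k+r_{k+1}$, rounded up. This gives

$$|q_k\rangle\langle q_k|\le(2+r_k+r_{k+1})^C\,W/\omega_k+\tfrac14e^{-r_{k+1}}I .$$

Call the two terms on the right $Y$ and $Y'$, and put $b_k=Y(Y+Y')^{-1}|q_k\rangle$. Since $\langle q_k|(Y+Y')^{-1}|q_k\rangle\le1$, we have $|b_k\rangle\langle b_k|\le Y$ and $\|b_k-|q_k\rangle\|^2\le\|Y'\|$. This continues the construction.

Composing the blocks gives $\ln\tilde\ell_j\ge\tilde A_j-C\sum_k\ln(2+r_k)$. Also $\sum_kr_k=\sum_k\ln\|\hat K_k\|^2-\tilde A_j$ has mean at most $CT$, by Eq. (2) and $A_j\ge\ln\ell_j-CN$. Jensen's inequality completes the proof. ∎

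***Two Limits on Open-Loop Control.***—The first limit says that coherent dynamics cannot separate two labels faster than classical signals with the same populations. Let $Z_j(t)$ be independent random vectors, with $Z_j(t)=z_p$ with probability $\rho^j_{pp}(t)$. In the next two lemmas the $o(T)$ terms are uniform in $H$ and $\Omega$.

**Lemma 3.** For $j\ne i$,

$$e_i\le\mathrm E_i\ln\frac{\ell_i}{\ell_j}\le2\int_0^T\mathrm E|Z_i-Z_j|^2dt+o(T).$$

*Proof.* Equation (2) gives $\mathrm E_i\ln\ell_i\le2\int\mathrm E|Z_i|^2dt$. To bound $\ell_j$ from below, we build a random path whose distribution follows the diagonal of

$$\sigma(t)=(1-D/\tau)\rho^j(t)+I/\tau .$$

We use Aaronson's flow theorem [11], extended to channels. Suppose the averaged evolution over block $k$ maps $\varrho\ge0$ to $\varrho'$, with $\mathrm{Tr}\varrho\le1$. Then there is a *flow* $F(p,q)$ with column sums $\varrho_{qq}$, row sums $\varrho'_{pp}$, and $0\le F\le\sqrt{Q_k}$ entrywise. By the max-flow min-cut theorem, it suffices that for all sets of levels $J,J'$,

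$$\sum_{q\in J}\varrho_{qq}+\sum_{p\in J'}\varrho'_{pp}\le\mathrm{Tr}\varrho+\sum_{q\in J,\,p\in J'}\sqrt{Q_k(p,q)} .$$

This follows by applying $\|\Pi+\Pi'\|\le1+\|\Pi'\Pi\|$ to the two corresponding projectors in a Stinespring dilation.

Call block $k$ *good* if

$$\int_{t_{k-1}}^{t_k}\sum_a\|[L_a,\sigma]\|_2^2\,dt+\|\sigma_{\rm off}(t_{k-1})\|_2^2+\|\sigma_{\rm off}(t_k)\|_2^2\le\varepsilon^2,$$

where $\varepsilon$ will be small depending on $\tau$. By Eq. (3) and (b), all but $C/\varepsilon^2$ blocks are good. In every other block let $F_k$ be a flow for $\sigma(t_{k-1})$. Equation (8) and the boundedness of $\sqrt Q\ln Q$ give $\mathrm E_i\sum_{p,q}F_k\ln w_k\ge-C\tau$ there.

In a good block, let $\nu$ be the diagonal part of $\sigma(t_{k-1})$, and let $U(t)$ be the unitary generated by $H$ from $t_{k-1}$. Then $\sigma(t)=U\nu U^\dagger+O_\tau(\varepsilon)$. Sort the entries of $\nu$, and split the levels into clusters $V$ at every gap of size at least $1/\tau$. Let $\Pi_V$ project onto the cluster $V$, and put $\Pi_V(t)=U\Pi_VU^\dagger$. Because of the gaps,

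$$\int\|[L_a,\Pi_V(t)]\|_2^2\,dt=O_\tau(\varepsilon^2),\qquad\Pi_V(t_k)=\Pi_{V'}+O_\tau(\varepsilon),$$

where the sets $V'$ partition the levels and $|V'|=|V|$.

Replace $L_a$ by $\sum_V\Pi_V(t)L_a\Pi_V(t)$. By Eq. (5) this changes $K_k$ by $O_\tau(\varepsilon)$ in root mean square. The new propagator maps the range of $\Pi_V$ onto that of $\Pi_V(t_k)$. Hence $Q_k(p,q)=O_\tau(\varepsilon^2)$ for $q\in V$, $p\notin V'$. By Itô's rule, the determinant of this restricted map satisfies

$$\ln|\det|^2\ge I_V\equiv\int\big(2\,\mathrm{Tr}[\Pi_V(t)L]\cdot dy-2\,\mathrm{Tr}[\Pi_V(t)L^2]\,dt\big).$$

Under $\mathrm E_0$, $I_V$ is Gaussian with mean and variance $O_\tau(1)$. So on an event $\mathcal G$, every $V'\times V$ minor of $K_k$ has squared modulus at least $e^{I_V}/2$. The probability of $\mathcal G$ under label $i$ tends to one as $\varepsilon\to0$, uniformly in $H$. Expanding the minors, we find on $\mathcal G$ a permutation $\pi$ such that, for every cluster,

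$$\pi V=V',\qquad\sum_{q\in V}\ln w_k(\pi q,q)\ge I_V-C. \tag{9}$$

Put $c_V=\min_{q\in V}\nu_{qq}-1/(2\tau)>0$ and $\nu^\flat=\sum_Vc_V\Pi_V$. For small $\varepsilon$, the matrix $\sigma(t_{k-1})-\nu^\flat$ is positive and has trace at most $C/\tau$. Take a flow for it and add $Q_k\nu^\flat$. The marginals of the sum are the diagonals of $\sigma(t_{k-1})$ and $\sigma(t_k)$.

By Birkhoff's theorem $Q_k$ is a mixture of permutation matrices. Those that send every $V$ to $V'$ have total weight $1-\eta$, with $\eta=O_\tau(\varepsilon^2)$. On $\mathcal G$, replace each of them by $\pi$. This preserves the marginals, because $\nu^\flat$ is constant on clusters. The result is

$$F_k=1_{\mathcal G}(1-\eta)\,\pi\nu^\flat+F',\qquad0\le F'\le2\sqrt{Q_k}.$$

For small $\varepsilon$ the total mass of $F'$ has root mean square at most $C/\tau$. Equation (8) then gives $\mathrm E_i\sum F'\ln w_k\ge-C$. Moreover $\sum_Vc_V\Pi_V(t)$ is within $C/\tau$ of $\sigma(t)$, and each $I_V$ has root mean square at most $C\tau$. Using Eq. (9) and $\mathrm E_i\,dy=2\,\mathrm EZ_i\,dt$, we get

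$$\mathrm E_i\sum_{p,q}F_k\ln w_k\ge\int_{t_{k-1}}^{t_k}\big(4\,\mathrm EZ_i\cdot\mathrm{Tr}[\sigma L]-2\,\mathrm{Tr}[\sigma L^2]\big)dt-C .$$

For each record the $F_k$ have matching marginals, so they are the two-time distributions of a Markov chain. The mean weight of its path is at most $\sum_q\sigma_{qq}(0)A_q$. Lemma 2 and the bound $|\mathrm E_i\ln\ell_q|\le CT$ now give

$$\mathrm E_i\ln\ell_j\ge\int_0^T\big(4\,\mathrm EZ_i\cdot\mathrm EZ_j-2\,\mathrm E|Z_j|^2\big)dt-CT\frac{\ln\tau}\tau-O_\tau(1).$$

Since $\tau$ is arbitrary, the lemma follows. ∎

The second limit is where the bound on $H$ enters. It caps the evidence for a label in terms of the time at which that label is first disturbed. Let $s_i$ be the first time at which $\rho^i_{ii}$ falls below $1-T^{-2}$, or $T$ if it never does. Let $d_i=\max_q|z_i-z_q|$.

**Lemma 4.** $e_i\le2d_i^2s_i+\ln\Omega+o(T)$.

*Proof.* Call a block *active* if the averaged evolution, restarted from $|i\rangle$ at the beginning of the block, reaches $1-\rho_{ii}\ge T^{-4}$ within it. Let $k$ be the first active block and put $s=t_{k-1}$. If there is none, put $s=T$. For $t\le s$, the triangle inequality bounds the root mean square of $(1-\Pi_i)K(t,0)|i\rangle$ under $\mathrm E_0$ by $NT^{-2}\le1/T$. Thus $s\le s_i$.

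First consider a block $l$ before $s$. On $[0,s]$, the law of the record under label $i$ has relative entropy $2\mathrm E_i\int|\langle L\rangle-z_i|^2dt\le C/T$ with respect to a Wiener process of drift $2z_i$. Under the latter law, $K_l^\dagger$ solves Eq. (1) in reversed time, with Hamiltonian $-H$ and the same drift. By Eq. (2),

$$\ln\sum_qw_l(p,q)=\ln\|K_l^\dagger|p\rangle\|^2\ge2(|z_i|^2-d_i^2)(t_l-t_{l-1})+\zeta,$$

where $\zeta$ is a stochastic integral with quadratic variation at most $C\tau$. In particular $\Pr(\zeta<-\tau^{2/3})\le e^{-c\tau^{1/3}}$.

For $p\ne i$ the term $q=i$ vanishes in probability as $T\to\infty$, since $Q_l(p,i)\le T^{-4}$. Also some $q\ne i$ has $Q_l(p,q)\ge1/(2D)$, so Eq. (8) and Cauchy–Schwarz control the exceptional events. For large $T$ we obtain

$$\mathrm E_i\min_{p\ne i}\max_{q\ne i}\ln w_l(p,q)\ge2(|z_i|^2-d_i^2)(t_l-t_{l-1})-C\tau^{2/3}. \tag{10}$$

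Next consider the active block, with $\rho$ restarted from $|i\rangle$. Since $|\dot\rho_{ii}|\le2\Omega$, the quantity $1-\rho_{ii}$ lies in $[T^{-4}/2,T^{-4}]$ for a time at least $T^{-4}/(4\Omega)$. During that time

$$1-\mathrm{Tr}\rho^2+\|\rho_{\rm off}\|_2^2=1-\sum_p\rho_{pp}^2\ge T^{-4}/2 .$$

So either the impurity reaches $T^{-4}/4$, or $\|\rho_{\rm off}\|_2^2\ge T^{-4}/4$ throughout that time. In both cases Eq. (3) shows that the impurity at $t_k$ is at least $cT^{-8}/\Omega$. Hence $1-Q_k(p,i)\ge cT^{-8}/\Omega$ for *every* $p$. The rows of $Q_k$ sum to one, so Eq. (8) gives

$$\mathrm E_i\min_p\max_{q\ne i}\ln w_k(p,q)\ge-\ln\Omega-8\ln T-C\tau. \tag{11}$$

We now build a path backwards. After $t_k$, take the best path with any starting level. Its weight is at least $\ln\|K(T,t_k)\|^2-CN$. Extend it through block $k$ to a level other than $i$ by Eq. (11), and then back to time 0 by Eq. (10). If no block is active, start at time $T$ from any level other than $i$. Either way, the path begins at a label $j\ne i$.

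On the other hand, Eq. (2) gives

$$\mathrm E_i\ln\ell_i\le\mathrm E_i\ln\|K(T,t_k)\|^2+2|z_i|^2s+C\tau,$$

with the first term absent if no block is active. Lemma 2 now yields

$$e_i\le2d_i^2s+\ln\Omega+CT\tau^{-1/3}+O_\tau(\ln T).$$

Again $\tau$ is arbitrary. ∎

***First application: Register Readout.***—Let each of $n\ge2$ qubits be monitored through its $\sigma_z$, as in Refs. [3,4]. Then $2|z_p-z_q|^2/\Gamma$ is the Hamming distance between $p$ and $q$, and $S_{\rm RP}=n2^{n-1}/(2^n-1)$. We let the control strength depend on $T$.

**Theorem 1.** Fix $n\geq2$ and $0\le\beta\le n/2$. Let $T\to\infty$ and $\Omega\to\infty$ with $(\ln\Omega)/(\Gamma T)\to\beta$. Then

$$\frac{n+\beta}3-o(1)\le S(T,\Omega)\le\frac{n+\beta}3+3+o(1).$$

For every fixed $\Omega$ we have $\limsup_{T\to\infty}S\le n/3+3$, and $\lim_{\Omega\to\infty}\liminf_{T\to\infty}S\ge n/3$.

For $n\ge18$, then, no fixed bound on $H$ allows open-loop control to approach $S_{\rm RP}$. To reach the speed-up $n/2$, which corresponds to the infidelity $\Delta_*=e^{-n\Gamma T/2}$, one needs $\Omega\ge\Delta_*^{-(1-18/n-o(1))}$.

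*Proof of the upper bound.* Put $T_1=(n-2\beta)T/(3n)$ and fix $\delta>0$. Call label $i$ *fast* if $e_i>[(n+\beta)/3+2+\delta]\Gamma T$. Since $2d_i^2=n\Gamma$, Lemma 4 shows that for large $T$ every fast label has $s_i>T_1$.

Suppose a fraction $1/n$ or more of the labels are fast. A Hamming ball of radius 2 has $(n^2+n+2)/2$ points. Averaging over centres, some ball contains $m\ge n/2+1$ fast labels. We average Lemma 3 over ordered pairs of distinct labels among these.

Before $T_1$, the mean Hamming distance between $Z_i$ and $Z_j$ is at most $4+o(1)$. Afterwards we use Plotkin's argument [12]. Let $f_a$ be the probability that bit $a$ equals 1, averaged over the $m$ labels. The mean distance is then at most

$$\frac m{m-1}\sum_a2f_a(1-f_a)\le\frac n2+1 .$$

So one of these labels has

$$e_i\le\Gamma\big[4T_1+(n/2+1)(T-T_1)\big]+o(T)\le\Big(\frac{n+\beta}3+2\Big)\Gamma T+o(T).$$

This contradicts its being fast. Hence fewer than a fraction $1/n$ of the labels are fast, and each has $e_i\le n\Gamma T+o(T)$ by Lemma 3. Equation (4) gives the bound. For fixed $\Omega$ the same argument applies with $\beta=0$. ∎

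*Proof of the lower bound.* We describe the protocol in a form that also covers the next application. Suppose the levels are matched in pairs $\{p,p'\}$ with $|z_p-z_{p'}|=d$. We allow one unmatched level, provided its signal is at least $d/2$ from the midpoint of every pair, and we treat it as a pair by itself. Put $h=2d^2/\Gamma$. We show that $(h+\beta)/3$ is attainable for $0\le\beta\le h/2$. For the register, match each string with its complement, so that $h=n$.

Set $H=0$ until $T_1=(h-2\beta)T/(3h)$, adjusted by at most $\tau$ so that $\tau$ divides $T-T_1$. After that, swap the $l$th pair at every multiple of $2^{-l}\tau$, for $l=1,2,\dots$. Each swap uses the Hamiltonian $\Omega(|p\rangle\langle p'|+|p'\rangle\langle p|)$ for the preceding time $\pi/(2\Omega)$. Different pairs occupy orthogonal subspaces, so $\|H\|\le\Omega$.

The likelihoods factor over the two stages. Under label $i$, the first stage contributes $2|z_i-z_j|^2T_1+o(T)$ to $\ln(\ell_i/\ell_j)$, in probability. In the second stage let $K$ be the propagator for one period $\tau$, and let $K^\infty$ be its version with instantaneous swaps. The matrix $K^\infty$ is diagonal. The rotated observables of the two protocols differ only during pulses, so Eq. (5) gives $\mathrm E_0\|K-K^\infty\|^2=O_\tau(1/\Omega)$.

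Suppose first that $i$ and $j$ belong to different pairs. With instantaneous swaps, each signal is a constant plus a square wave of amplitude $d/2$. The square waves of different pairs are orthogonal and have mean zero. So the mean square distance between the signals is at least $d^2/2$, and the same holds for the unmatched level.

Let $\psi,\varphi$ be unit vectors in the two subspaces, and let $0<\theta<1$. A Gaussian integral for each of the at most four pairs of basis states gives

$$\mathrm E_0\big[\|K^\infty\psi\|^{2-2\theta}\|K^\infty\varphi\|^{2\theta}\big]\le4e^{-\theta(1-\theta)d^2\tau}. \tag{12}$$

Once $\Omega$ exceeds some $\Omega_0(\tau,\theta)$, the same bound holds for $K$ with 5 in place of 4. We iterate it over the periods and apply Markov's inequality. With probability tending to one, the second stage contributes at least

$$\Big[(1-\theta)d^2-\frac{\ln5}{\theta\tau}\Big](T-T_1)-o(T)$$

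to $\ln(\ell_i/\ell_j)$. Taking $\theta$ small and then $\tau$ large brings this within any prescribed fraction of $d^2(T-T_1)=(h+\beta)\Gamma T/3$.

Now let $j$ be the partner of $i$. The first stage contributes $(h-2\beta)\Gamma T/3+o(T)$, so we need $\beta\Gamma T-o(T)$ from the second. For $\beta=0$ this follows from Markov's inequality, since the second-stage factor of $\ell_j/\ell_i$ has mean one.

For $\beta>0$, telescoping over the periods shows that the law of the record is within $O_\tau(T\Omega^{-1/2})\to0$, in total variation, of its law under instantaneous swaps. We work under the latter law. Let $a_k,b_k$ be the entries of $K^\infty$ at $i,j$ in period $k$. The variables $\ln|b_k/a_k|^2$ are independent, identically distributed Gaussians with mean $-h\Gamma\tau$.

With probability tending to one, two bounds hold. In every period $\|K-K^\infty\|\le T\Omega^{-1/2}|a_k|$, and every product of consecutive ratios $|b_k/a_k|$ is at most $e^{T^{2/3}}$. Expand the second-stage propagator in the errors $K-K^\infty$. On the subspace of the pair it equals $\prod_ka_k$ times

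$$\mathrm{diag}\Big(1,\prod_kb_k/a_k\Big)+O\big(\Omega^{-1/2}e^{o(T)}\big).$$

Since $h(T-T_1)\ge\beta T$, the second-stage factor of $\ell_j/\ell_i$ is at most $e^{-\beta\Gamma T+o(T)}$, as required.

Finally, $\Delta\le\min\{1,\sum_{j\ne i}\ell_j/\ell_i\}$, so these bounds in probability give the bound on $-\mathrm E\ln\Delta$. For $\beta=0$ we needed only $\Omega\ge\Omega_0(\tau,\theta)$, which proves the statement about fixed $\Omega$. ∎

A single feedback decision removes the loss. We use Tilloy's guess-and-check idea [4], taking care never to drive the guessed level.

**Proposition.** For any distinct signals $z_p$ and any $\delta>0$, there are a finite $\Omega$ and a protocol with one record-dependent decision whose speed-up is at least $S_{\rm RP}-\delta$ as $T\to\infty$.

*Proof.* Measure without control for a time $\sqrt T$ and pick the most likely label $i$. It is correct with probability tending to one. Then cycle the other $D-1$ levels, in $D-1$ equal steps per period, using pulses that annihilate $|i\rangle$.

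For $\psi=|i\rangle$ and $\varphi\perp\psi$, Eq. (12) holds with 4 replaced by $D-1$ and $d^2$ replaced by the mean of $2|z_i-z_q|^2$ over $q\ne i$. The argument following Eq. (12) shows that the evidence grows at a rate arbitrarily close to this mean. Its average over $i$ is $\Gamma S_{\rm RP}$. ∎

***Second application: Qudit Readout.***—We return to the main model of Ref. [2], a $D$-level system with $X=J_z$. Here $S_{\rm RP}=D(D+1)/6$.

**Theorem 2.** For every $D\geq2$,

$$\lim_{\Omega\to\infty}\liminf_{T\to\infty}S(T,\Omega)\ge\tfrac13\lfloor D/2\rfloor^2 .$$

For all sufficiently large $D$, if $\Omega$ is fixed or more generally $\ln\Omega=o(T)$, then

$$\limsup_{T\to\infty}S(T,\Omega)\le0.147\,D^2 .$$

*Proof.* For the lower bound, match level $p$ with $p+\lfloor D/2\rfloor$, leaving the top level unmatched if $D$ is odd. The protocol above then has $h=\lfloor D/2\rfloor^2$.

For the upper bound, measure time in units of $T$, evidence in units of $\Gamma D^2T$, and signals in units of $\sqrt2D$. The signals $x_p$ are then evenly spaced in $[-\frac12,\frac12]$. Dropping terms that vanish as $T\to\infty$, Lemmas 3 and 4 read

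$$e_i\le\int_0^1\mathrm E(Z_i-Z_j)^2dt,\qquad e_i\le s_i\big(|x_i|+\tfrac12\big)^2 .$$

Put $B_i=\int_{s_i}^1\mathrm EZ_i^2\,dt\le(1-s_i)/4$. By unitality, the mean of $B_i+s_ix_i^2$ over all labels equals the mean of $x_p^2$, which is at most $1/12$.

Sort the labels into $k^2$ classes by the values of $x_i$ and $s_i$, each to within $1/k$. Consider a class of $m$ labels with values near $(x,s)$. Let $u=|x|+\frac12$, and let $e$ and $B$ be the class means of $e_i$ and $B_i$. We average the first inequality over pairs in the class, using $\sum_{i,j}\mathrm EZ_i\,\mathrm EZ_j\ge0$ after time $s$. Up to errors $O(1/k+1/m)$, we find

$$e\le2B\le(1-s)/2,\qquad e\le su^2 .$$

These imply $e\le u^2/(2u^2+1)$ and $B+sx^2\ge e\,(\frac12+x^2/u^2)$. Therefore, with the same errors,

$$e\le\frac32(B+sx^2)+\frac{[u^2/4-3x^2/2]_+}{2u^2+1}.$$

Averaging over all labels gives a total error $O(1/k+k^2/D)$. With $k=\lceil D^{1/3}\rceil$, Eq. (4) yields

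$$\limsup_{T\to\infty}\frac S{D^2}\le\frac18+\frac14\int_{1/2}^{(6+\sqrt6)/10}\frac{12u-10u^2-3}{2u^2+1}\,du+O(D^{-1/3}).$$

The integral is elementary, and the first two terms sum to $0.1463\ldots$. ∎

To summarize, in large systems the open-loop readout speed-ups of Refs. [2–4] cannot be approached with bounded Hamiltonians, however large the bound. Their scaling with system size survives, but a large register loses a third of its speed-up, and one feedback decision restores it. Theorem 1 gives the trade-off between speed and control strength to within an additive constant.

For $J_z$ we have not determined the optimal coefficient of $D^2$, which lies between $1/12$ and $0.147$. Our error terms are also too large to say at what infidelity the loss first appears. Finally, the loss arises because the detector acts during the pulses. It would disappear in an apparatus that could switch the measurement off completely while they are applied.

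---

[1] J. Combes, H. M. Wiseman, and K. Jacobs, Phys. Rev. Lett. **100**, 160503 (2008).

[2] J. Combes, H. M. Wiseman, and A. J. Scott, Phys. Rev. A **81**, 020301(R) (2010); arXiv:0908.0198.

[3] J. Combes, A. Denney, and H. M. Wiseman, *Rapid readout of a register of qubits using open loop quantum control*, arXiv:1410.8203.

[4] A. Tilloy, *Efficient progressive readout of a register of (qu)bits*, arXiv:1511.06555.

[5] K. Jacobs, *Optimal feedback control for the rapid preparation of a single qubit*, arXiv:quant-ph/0410018.

[6] S. Sridharan, M. Yanagisawa, and J. Combes, *Optimal rotation control for a qubit subject to continuous measurement*, arXiv:1211.5617.

[7] J. Liu, Z. Wang, F. Li, and D. Ma, *Record loss sets a rare-trajectory limit on quantum purification*, arXiv:2607.09118.

[8] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997), Chap. 5.

[9] F. Nazarov, M. Sodin, and A. Volberg, Israel J. Math. **133**, 269 (2003).

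[10] B. Ya. Levin, *Distribution of Zeros of Entire Functions* (American Mathematical Society, 1964), Chap. I, Theorem 11.

[11] S. Aaronson, *Quantum computing and hidden variables I*, arXiv:quant-ph/0408035, Theorem 3.

[12] M. Plotkin, IRE Trans. Inf. Theory **6**, 445 (1960).
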